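\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A\arabic{lem}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Dl}{\Delta}
\newcommand{\dl}{\delta}
\newcommand{\gm}{\gamma}
\newcommand{\Gm}{\Gamma}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\cf}{{\cal F}}
\newcommand{\ca}{{\cal A}}
\newcommand{\hth}{\hat\theta}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1}}
\newcommand{\eop}{ $\diamondsuit$\medskip}

\begin{document}
\title{Recursive Parameter Estimation:\\
Sharp conditions for asymptotic linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when a consistent recursive estimator of a vector parameter is
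asymptotically linear. The observations may be dependent, and the information
may grow at different rates in different directions. Let $\la_t\to\infty$ and
$\Lambda_t$ be the smallest and largest eigenvalues of the information, and let
$\omega$ be the modulus of smoothness of the estimating functions. If the
information is non-random, the linear expansion holds almost surely as soon as
$\int_0^1\omega^2(z)\,dz/z<\infty$. If it is random and $\omega$ is H\"older of
order $\alpha$, the expansion holds when
$(\log\Lambda_t)^{1+1/\alpha}=o(\la_t)$. The logarithm becomes an iterated
logarithm when the information is comparable with a non-random sequence and the
noise is sub-Gaussian. Counterexamples show that all three conditions are sharp.
\end{abstract}

\section{Introduction}

Let the law of the observations $X_1,X_2,\dots$ depend on a parameter
$\theta\in\mathbb R^m$. An $M$-estimator is a root of an equation
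$\sum_{s\le t}\psi_s(v)=0$, where $\psi_s$ depends on the first $s$
observations. To avoid solving this equation for every $t$, one can use the
recursion
\begin{equation}\label{rec}
\hth_t=\hth_{t-1}+\Gm_t^{-1}(\hth_{t-1})\psi_t(\hth_{t-1}),
\end{equation}
where $\Gm_t$ is a predictable normalizing matrix. Write $-I_t$ for the
accumulated slope at $\theta$ of the conditional means of the $\psi_s$. In the
likelihood case $I_t$ is the conditional Fisher information. The estimator is
{\it asymptotically linear} if
\begin{equation}\label{lin}
I_t^{1/2}(\hth_t-\theta_t^*)\to0,\qquad\mbox{where}\quad
\theta_t^*=\theta+I_t^{-1}\sum_{s=1}^t\psi_s(\theta).
\end{equation}
Limit theorems for martingales then carry over to $\hth_t$.

For i.i.d.\ observations such results are classical; see Fabian (1978). For the
general model, Sharia (2007, Lemma 3.1) proved asymptotic linearity in
probability on the assumption that two sums, a drift and a martingale, are
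negligible. Sharia and Zhong (2017) extended this to truncated procedures. Both
sums are evaluated along the trajectory of $\hth_t$ itself, and the criteria
offered for checking them require a diagonal norming. These results therefore do
not say what \eqref{lin} requires of the {\it model} when the smallest and
largest eigenvalues $\la_t$ and $\Lambda_t$ of $I_t$ have different orders.

Much of the later work on Newton type recursions assumes that $\la_t$ grows
linearly; see Bercu et al (2020), Lee et al (2026) and Li et al (2026). The
closest result to ours is that of Zhang and Guo (2023). For censored Gaussian
regression with bounded regressors they construct a globally consistent
two-stage recursion. They prove that it is asymptotically normal and efficient
if $(\log t)^2=o(\la_t)$ and $I_t$ is equivalent in probability to its mean.
Non-recursive estimators need less when the design is non-random. The condition
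$\la_t\to\infty$ gives strong consistency of least squares (Lai et al (1979)),
and asymptotic normality of the maximum likelihood estimator in canonical
generalized linear models with compact regressors (Fahrmeir and Kaufmann
(1985)).

In this paper we replace the two assumptions of Sharia (2007) by conditions on
the model, and obtain \eqref{lin} almost surely on the event that $\hth_t$ is
consistent. Let $\omega$ be the relative error of the linear approximation to
$\psi_t$, as defined in Section 2. Apart from $\la_t\to\infty$ and the
regularity and moment assumptions stated below, the conditions are as follows.
\begin{center}
\begin{tabular}{lll}
information $I_t$ & $\omega(z)$ & condition\\ \hline
non-random & general & $\int_0^1\omega^2(z)\,dz/z<\infty$\\
comparable with non-random & $Kz^\alpha$ &
 $(\log\log\Lambda_t)^{1+1/\alpha}=o(\la_t)$\\
arbitrary & $Kz^\alpha$ & $(\log\Lambda_t)^{1+1/\alpha}=o(\la_t)$
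\end{tabular}
\end{center}
Each line is sharp. There is a counterexample for every modulus with a divergent
integral, and $o$ cannot be replaced by $O$. For $\alpha=1$ and $\Lambda_t$ of
order $t$, the last line is the growth condition of Zhang and Guo. Thus their
condition is the right one for \eqref{rec} under arbitrary feedback, and is far
from necessary in the other two cases. The first counterexample also shows that
a consistent recursive estimator with the correct normalizing matrix need not be
equivalent to the corresponding $M$-estimator.

Section 2 describes the model. Section 3 contains the theorems and comments on
their conditions, and Section 4 treats particular models. Auxiliary lemmas and
the remaining proofs are in Appendix A.

\section{Basic model}

Let $\cf_t=\sigma(X_1,\dots,X_t)$, and suppose that $X_t$ has a regular
conditional distribution given $\cf_{t-1}$. Conditional expectations are
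integrals against this distribution, so predictable arguments may be substituted
into them. The estimating functions $\psi_t(v)=\psi_t(v,X_1,\dots,X_t)$ are
Borel and $\mathbb R^m$-valued. The identity matrix is ${\bf1}$, and
inequalities between symmetric matrices refer to their quadratic forms.

Let $\gm_t\ge0$ be predictable symmetric matrices and let $I_0>0$ be non-random.
Put
$$
I_t=I_0+\sum_{s=1}^t\gm_s,\qquad n_t=\tr\gm_t,\qquad
|u|_t^2=\frac{u^T\gm_tu}{n_t}\quad(0/0=0).
$$
Then $|u|_t\le\|u\|$. If $\gm_t$ is a multiple of $x_tx_t^T$, then $|u|_t$ is
the length of the projection of $u$ on $x_t$. If $\gm_t$ is well conditioned,
$|u|_t$ is comparable with $\|u\|$.

A {\it modulus} is a continuous non-decreasing function $\omega$ on
$[0,\infty)$, vanishing at $0$ and only there, such that $\omega(z)/z^\alpha$ is
non-increasing for a given $\alpha\in(0,1]$. We use the following two
conditions.
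\begin{description}
\item[(S)] There is $u_0>0$ such that, for $\|u\|\le u_0$,
$$
\psi_t(\theta+u)=\gm_t^{1/2}\big(\xi_t-\gm_t^{1/2}u+r_t(u)+\eta_t(u)\big),
$$
where $r_t(u)$ is predictable, $\xi_t$ and $\eta_t(u)$ are martingale
differences, and
$$
\|r_t(u)\|\le\|\gm_t^{1/2}u\|\,\omega(|u|_t),\qquad
E\{\|\eta_t(u)\|^2\mid\cf_{t-1}\}\le\omega^2(|u|_t).
$$
\item[(I)] $\la_t\to\infty$, and $I_t\le KI_{t-1}$ for all $t$ and some finite,
possibly random, $K$.
\end{description}
The second part of (I) holds for bounded $\gm_t$, but it also allows exponential
growth.

\medskip
{\bf Convention.} {\it The parameter $\theta$ is fixed, and $P$ and $E$ refer to
it. Relations between random variables hold almost surely unless another mode is
named. We write $a\lesssim b$ if $a\le Cb$, where $C<\infty$ may depend on the
sample path but not on the time indices, and $a\asymp b$ if
$a\lesssim b\lesssim a$.}

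\section{Main results}

Let $\hth_t$ be an adapted sequence which satisfies \eqref{rec} for all $t$
beyond some random time. This includes procedures whose truncations eventually
stop. Put $M_t=\sum_{s\le t}\psi_s(\theta)$ and
$$
\Dl_t=\hth_t-\theta,\qquad \Dl_t^*=I_t^{-1}M_t,\qquad
\dl_t=\Dl_t-\Dl_t^*=\hth_t-\theta_t^*,
$$
$$
V_t=\Dl_t^TI_t\Dl_t,\qquad V_t^*=M_t^TI_t^{-1}M_t,\qquad W_t=\dl_t^TI_t\dl_t.
$$
We allow two kinds of normalizing process. In both, $\Gm_0$ is any non-random
symmetric matrix and the $g_s\ge0$ are predictable symmetric matrices.
\begin{description}
\item[(G1)] $\Gm_t=\Gm_0+\sum_{s\le t}g_s$ does not depend on its argument, and
$$
\pm(g_s-\gm_s)\le\omega(|\Dl_{s-1}|_s)\,\gm_s
\quad\mbox{whenever }\|\Dl_{s-1}\|\le u_0.
$$
\item[(G2)] $\Gm_t(v)=\Gm_0+\sum_{s\le t}g_s(v)$. On the ball
$\|v-\theta\|\le u_0$, $g_s$ is the Jacobian of a map $f_s$ with
$f_s(\theta)=0$, and
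$$
g_s(\theta)=\gm_s,\qquad \pm\big(g_s(v)-g_s(v')\big)\le K|v-v'|_s\,\gm_s.
$$
Also, $n_t\le K$ and $E\{\|\xi_t+\eta_t(u)\|^4\mid\cf_{t-1}\}\le K$ for
$\|u\|\le u_0$.
\end{description}
Condition (G1) covers $\Gm_t=I_t$. It also covers the stochastic Newton method,
in which each increment of the information is evaluated once, at the estimate
then available. Condition (G2) covers the likelihood recursion of Sharia (2007),
in which the whole information is evaluated at $\hth_{t-1}$.

\begin{thm}\label{main}
Suppose that (S), (I) and one of (G1), (G2) hold, together with one of the
following conditions.
\begin{description}
\item[(N)] The $\gm_t$ are non-random, $\sup_tE\|\xi_t\|^{2+2\alpha}<\infty$,
and $\int_0^1\omega^2(z)\,dz/z<\infty$.
\item[(R)] $\omega(z)=Kz^\alpha$ and $V_t^*=o(\la_t^\beta)$, where
$\beta=\alpha/(1+\alpha)$.
\end{description}
Then, up to a null set,
$$
\{\hth_t\to\theta\}=\{I_t^{1/2}(\hth_t-\theta_t^*)\to0\}.
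$$
\end{thm}

\pf{Proof.} Put $\varphi(z)=z^2\omega^2(z)$, $\Phi_s(u)=n_s\varphi(|u|_s)$ and
$\kappa_s^2=\tr(\gm_sI_s^{-1})/n_s$, so that
$|u|_s^2\le\kappa_s^2\,u^TI_su$. Define $\overline W_t=\max_{s\le t}W_s$ and
$$
D_t=\sum_{s\le t}\Phi_s(\Dl_{s-1}),\qquad
D_t^*=\sum_{s\le t}\Phi_s(\Dl^*_{s-1}),\qquad
N_t^*=\sum_{s\le t}\Phi_s(\Dl_t^*),
$$
$$
J(\ve)=\omega^2(\ve)+2\int_0^\ve\omega^2(z)\,\frac{dz}z .
$$
Under either (N) or (R), $J(\ve)\to0$ as $\ve\to0$. We have
$\varphi(cz)\le c^2\varphi(z)$ for $c\le1$ and
$\varphi(cz)\le c^{2+2\alpha}\varphi(z)$ for $c\ge1$. In particular
$\Phi_s(u+v)\le16(\Phi_s(u)+\Phi_s(v))$. Considering the cases $y^2\le\ve z^2$
and $y^2>\ve z^2$ gives
\begin{equation}\label{young}
y^2\omega^2(z)\le\ve\varphi(z)+\ve^{-1}\varphi(y),\qquad0<\ve\le1.
\end{equation}
We also use the fact that a symmetric matrix $B$ with $\pm B\le c\gm_s$ can be
written as $\gm_s^{1/2}C\gm_s^{1/2}$ with $\|C\|\le c$.

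By Lemma \ref{star}, $\Dl_t^*\to0$ and $N_t^*\to0$. So the second event in the
theorem is contained in the first. For the converse we work on
$\{\hth_t\to\theta\}$, where $\dl_t\to0$. Choose $T$ such that \eqref{rec} holds
and $\|\Dl_t\|,\|\Dl_t^*\|\le u_0$ for $t\ge T$. Put
$\eta_s=\eta_s(\Dl_{s-1})$ if $\|\Dl_{s-1}\|\le u_0$, and $\eta_s=0$ otherwise.

\medskip
{\it Step 1. A representation of $\dl_t$.} We claim that, for large $t$,
\begin{equation}\label{rep}
H_t\dl_t=c_t+\sum_{s\le t}\gm_s^{1/2}(\rho_s+\eta_s)+R_t,
\end{equation}
where $H_t\ge I_t/2$ is symmetric, $c_t$ is bounded,
$\|\rho_s\|^2\lesssim\Phi_s(\Dl_{s-1})$, and $e_t=\|I_t^{-1/2}R_t\|$ satisfies
\begin{align}
&e_t^2\le\sum_{s\le t}n_s|\Dl_t^*|_s^2\,\omega^2(|\Dl_{s-1}|_s)
 \le\ve D_t+\ve^{-1}N_t^* &&\mbox{under (G1)},\label{e1}\\
&e_t=o(1+\overline W_t^{1/4}),\quad\mbox{and }e_t\to0
 \mbox{ if }V_t=O(\la_t^{1/2}),&&\mbox{under (G2)}.\label{e2}
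\end{align}
For (G2) this is Lemma \ref{g2}. For (G1) and $s>T$, write
$g_s-\gm_s=\gm_s^{1/2}C_s\gm_s^{1/2}$ with $\|C_s\|\le\omega(|\Dl_{s-1}|_s)$.
Then
$$
\Gm_s\Dl_s-\Gm_{s-1}\Dl_{s-1}=g_s\Dl_{s-1}+\psi_s(\hth_{s-1})
=\gm_s^{1/2}(\xi_s+\eta_s+\rho_s),
$$
where $\rho_s=r_s(\Dl_{s-1})+C_s\gm_s^{1/2}\Dl_{s-1}$. Put $\rho_s=0$ for
$s\le T$. Sum over $s$ and subtract $\Gm_t\Dl_t^*=M_t+(\Gm_t-I_t)\Dl_t^*$. This
gives \eqref{rep} with
$$
H_t=\Gm_t,\qquad R_t=-\sum_{T<s\le t}\gm_s^{1/2}C_s\gm_s^{1/2}\Dl_t^*.
$$
Since $C_s\to0$ and $\la_t\to\infty$, we have $H_t\ge I_t/2$ for large $t$.
Lemma \ref{det}(d) and \eqref{young} give \eqref{e1}.

Let $Y_t=\|I_t^{-1/2}\sum_{s\le t}\gm_s^{1/2}\eta_s\|^2$. From \eqref{rep},
\begin{equation}\label{W}
W_t^{1/2}\lesssim\la_t^{-1/2}
+\Big\|I_t^{-1/2}\sum_{s\le t}\gm_s^{1/2}\rho_s\Big\|+Y_t^{1/2}+e_t.
\end{equation}

{\it Step 2. Comparison with the linear statistic.} Put
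$\ca_t=\sum_{s\le t}n_s\kappa_s^2\,\omega^2(|\Dl_{s-1}|_s)$. By \eqref{young}
with $\ve=(1+D_t)^{-1/2}$ and Lemma \ref{det}(c),
$\ca_t\lesssim(1+D_t)^{1/2}$. Hence $Y_t\lesssim1+D_t$ by Lemma \ref{mart}. Now
\eqref{e1}--\eqref{W} and Lemma \ref{det}(d) give
$W_t\lesssim1+D_t+\overline W_t^{1/2}$. Therefore, for some finite $C'$,
\begin{equation}\label{b1}
\overline W_t\le C'(1+D_t).
\end{equation}
On the other hand, $\|\dl_{s-1}\|\le\ve$ for all but finitely many $s$, and
$\dl_{s-1}^TI_s\dl_{s-1}\le K\overline W_t$ for $s\le t$. Lemma \ref{det}(b)
yields
\begin{equation}\label{b2}
D_t\le16D_t^*+C(\ve)+16m^5KJ(\ve)\overline W_t,
\end{equation}
where $C(\ve)$ accounts for the exceptional $s$. Choosing $\ve$ with
$16m^5KC'J(\ve)\le1/2$, we obtain
\begin{equation}\label{cmp}
\overline W_t+D_t\lesssim1+D_t^*.
\end{equation}

{\it Step 3. Case (N).} By Lemma \ref{star}, $D_\infty^*<\infty$. So
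$\overline W_\infty$, $D_\infty$ and $\ca_\infty$ are finite. The second term on
the right of \eqref{W} tends to zero by Lemma \ref{det}(d), and the third by
Lemma \ref{mart}. Finally $e_t\to0$, by \eqref{e2} or by \eqref{e1} with $\ve$
arbitrarily small.

\medskip
{\it Step 4. Case (R).} Now $D_t^*=O(\log\la_t)$ by Lemma \ref{star}. So
\eqref{cmp} gives $V_t=o(\la_t^\beta)$, and we can write
$\Dl_{s-1}^TI_s\Dl_{s-1}=\ve_s\la_s^\beta$ with $\ve_s\to0$. By Jensen's
inequality in an eigenbasis of $I_s$,
$$
n_s\kappa_s^2\,\omega^2(|\Dl_{s-1}|_s)
\lesssim n_s\kappa_s^{2+2\alpha}\la_s^{\alpha\beta}
\le\tr(\gm_sI_s^{-1-\alpha+\alpha\beta}).
$$
Thus $\ca_\infty<\infty$ by Lemma \ref{det}(a), and $Y_t\to0$.

Fix $t$. For $s\le t$ write $\Dl_{s-1}=p_s+q_s$, where $p_s$ is the projection
of $\Dl_{s-1}$ on the eigenspaces of $I_s$ with eigenvalues at most $\la_t$.
Then $n_s|p_s|_s^2\le\ve_s\tr(\gm_sf(I_s))$, where $f(x)=x^{\beta-1}$ for
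$x\le\la_t$ and $f(x)=0$ otherwise. Lemma \ref{det}(a) and $\ve_s\to0$ give
$$
L_t:=\sum_{s\le t}n_s|p_s|_s^2=o(\la_t^\beta).
$$
Put $v_t=\max_{s\le t}\ve_s\la_s^\beta=o(\la_t^\beta)$. Then
$q_s^TI_sq_s\le v_t$ and $\|q_s\|^2\le v_t/\la_t$. Since
$\beta(1+\alpha)=\alpha$, Lemma \ref{det}(b) gives
$$
L_t':=\sum_{s\le t}\Phi_s(q_s)\lesssim v_t^{1+\alpha}\la_t^{-\alpha}\to0.
$$
If $u^TI_tu\le1$, then $\sum_{s\le t}n_s|u|_s^2\le1$ and
$|u|_s\le\la_t^{-\alpha/2}|u|_s^{1-\alpha}$. By duality and H\"older's
inequality,
\begin{align*}
\Big\|I_t^{-1/2}\sum_{s\le t}\gm_s^{1/2}\rho_s\Big\|
&\lesssim\sup_{u^TI_tu\le1}\sum_{s\le t}
 n_s|u|_s\big(|p_s|_s^{1+\alpha}+|q_s|_s^{1+\alpha}\big)\\
&\lesssim\la_t^{-\alpha/2}L_t^{(1+\alpha)/2}+(L_t')^{1/2}\to0.
\end{align*}
Under (G2), $e_t\to0$ by \eqref{e2}, since $\beta\le1/2$. Under (G1), use the
first inequality in \eqref{e1}. Apply H\"older's inequality in the same way to
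the terms with $p_s$, and \eqref{young} with $\ve=1$ to the terms with $q_s$.
This gives
$$
e_t^2\lesssim V_t^*\la_t^{-\alpha}L_t^\alpha+L_t'+N_t^*\to0.
$$
So $W_t\to0$ by \eqref{W}.\eop

Condition (R) involves only the martingale $M_t$ and the information. The next
result reduces it to a growth condition. Part (a) is a direct consequence of Lai
and Wei (1982). For earlier bounds of the type in (b), see Wei (1985).

\begin{prop}\label{growth}
{\bf (a)} Suppose that $\sup_tE\{\|\xi_t\|^p\mid\cf_{t-1}\}<\infty$ for some
$p>2$, and that (S) and (I) hold. Then $V_t^*=O(\log\Lambda_t)$. So, for
$\omega(z)=Kz^\alpha$, (R) holds if
$$(\log\Lambda_t)^{1+1/\alpha}=o(\la_t).$$
{\bf (b)} Suppose in addition that
$E\{\exp(a^T\xi_t)\mid\cf_{t-1}\}\le\exp(K\|a\|^2)$ for all $a$, with $K$
non-random, and that $I_t\asymp B_t$ for non-random non-decreasing matrices
$B_t$. Then $V_t^*=O(\log\log\Lambda_t)$. So, for $\omega(z)=Kz^\alpha$, (R)
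holds if
$$(\log\log\Lambda_t)^{1+1/\alpha}=o(\la_t).$$
\end{prop}
{\bf Proof.} See Appendix A.

\medskip
To show that the conditions are sharp, we take $m=2$, $\theta=\hth_0=0$ and
\begin{equation}\label{ex}
y_t=\mu(x_t^T\theta)+\epsilon_t,\quad
\psi_t(v)=x_t\big(y_t-\mu(x_t^Tv)\big),\quad
\Gm_t=I_t={\bf1}+\sum_{s\le t}x_sx_s^T,
\end{equation}
where the $\epsilon_t$ are independent standard normal variables.

\begin{thm}\label{sharp}
In each of the following cases there are bounded predictable regressors $x_t$
and an increasing $C^1$ function $\mu$ such that \eqref{ex} satisfies (S), (I)
and (G1), and $\hth_t\to\theta$ almost surely, but
$I_t^{1/2}(\hth_t-\theta_t^*)$ does not tend to zero even in probability.
\begin{description}
\item[(a)] $\omega$ is any modulus with $\int_0^1\omega^2(z)\,dz/z=\infty$, and
the $x_t$ are non-random.
\item[(b)] $\omega(z)=z^\alpha$ and $\la_t\asymp(\log\Lambda_t)^{1+1/\alpha}$.
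\item[(c)] $\omega(z)=z^\alpha$ and
$I_t\asymp\diag\big(t,(\log\log t)^{1+1/\alpha}\big)$ for large $t$.
\end{description}
\end{thm}
{\bf Proof.} See Appendix A.

\medskip
Like Sharia (2007), Theorem \ref{main} treats consistency as a separate
question. The following result shows that, in case (N), a good starting point
makes consistency as likely as we wish, however slowly $\la_t$ grows.

\begin{prop}\label{local}
Let (S), (N) and (I) hold with $I_0={\bf1}$. For every $\epsilon>0$ there are
$k_0$ and $r>0$ with the following property. If a procedure of type (G1)
satisfies \eqref{rec} for all $t\ge1$, with $\Gm_0=k{\bf1}$, $k\ge k_0$ and
$\|\hth_0-\theta\|\le r$, then $P\{\hth_t\to\theta\}\ge1-\epsilon$.
\end{prop}
{\bf Proof.} See Appendix A.

\pf{Remark 3.1}

\noindent{\bf (i)} When $\Gm_t=I_t$, Steps 3 and 4 show that conditions (1) and
(2) of Lemma 3.1 in Sharia (2007) hold almost surely for a consistent estimator,
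with the non-diagonal norming $I_t^{1/2}$. Theorem \ref{main} does not formally
contain that lemma, because (S) asks for symmetric slopes and for a rate of
continuity.

\medskip\noindent{\bf (ii)} Theorem \ref{sharp} shows that the conditions are
sharp over classes of models. It does not say that they are necessary in each
model. For $\alpha=1$ the function $\mu$ in (b) and (c) is a quadratic
polynomial near $0$, so more local smoothness does not lower the exponent $2$.

\medskip\noindent{\bf (iii)} In case (a) the failure is caused by the recursion.
The function $\mu$ constructed there has $\mu'\ge1/2$. So for large $t$ the
equation $\sum_{s\le t}\psi_s(v)=0$ has a unique root $\tilde\theta_t$, and
$I_t^{1/2}\tilde\theta_t=O_P(1)$. By (S) and Lemma \ref{det}(d),
$$
\|I_t^{1/2}(\tilde\theta_t-\theta_t^*)\|\le\la_t^{-1/2}\|\tilde\theta_t\|
+\|I_t^{1/2}\tilde\theta_t\|\,\omega(\|\tilde\theta_t\|)\to0
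$$
in probability. Thus the $M$-estimator is asymptotically linear and its
recursive version is not.

\section{Special models and examples}

In this section the expansion \eqref{lin} is meant almost surely on
$\{\hth_t\to\theta\}$, and we assume that $\la_t\to\infty$.

\pf{4.1. Single index likelihoods.} Let $x_t$ be bounded and predictable, and
let the conditional law of $y_t$ depend on $z=x_t^T\theta$, with score $l(y,z)$
and information $i(z)$. Suppose that, uniformly for bounded $z$ and $h$, $i$ is
positive and Lipschitz, $E_zl^4(y,z+h)$ is bounded, and
$$
E_zl(y,z+h)=-i(z)h+O(h^2),\qquad E_z\big(l(y,z+h)-l(y,z)\big)^2=O(h^2).
$$
Logistic, probit and Poisson regression are examples. For
$\psi_t(v)=x_tl(y_t,x_t^Tv)$, (S) holds with $\gm_t=i(x_t^T\theta)x_tx_t^T$ and
$\omega(z)=Kz$. The normalizing matrices
$$
\Gm_0+\sum_{s\le t}i(x_s^T\hth_{s-1})x_sx_s^T\qquad\mbox{and}\qquad
\Gm_0+\sum_{s\le t}i(x_s^T\hth_{t-1})x_sx_s^T
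$$
are of types (G1) and (G2) respectively, the latter with
$f_s(v)=x_s\int_{x_s^T\theta}^{x_s^Tv}i(z)\,dz$. Both recursions therefore
satisfy \eqref{lin} for every non-random design, and for every adaptive design
with $(\log\Lambda_t)^2=o(\la_t)$. For logistic and probit regression,
$(\log\log\Lambda_t)^2=o(\la_t)$ is enough if $I_t$ is comparable with a
non-random non-decreasing sequence.

\pf{4.2. Median regression.} Let $y_t=x_t^T\theta+\epsilon_t$, with $x_t$
bounded and predictable. Suppose that the errors are identically distributed,
independent of the past, and have median zero. Suppose also that their density
$g$ is positive and H\"older of order $1/2$ near $0$. Take
$\psi_t(v)=x_t\operatorname{sign}(y_t-x_t^Tv)$, $\gm_t=2g(0)x_tx_t^T$ and
$\Gm_t=I_t$. Since
$$
E\operatorname{sign}(\epsilon_t-h)=-2g(0)h+O(|h|^{3/2}),\qquad
E\big(\operatorname{sign}(\epsilon_t-h)-\operatorname{sign}\epsilon_t\big)^2
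=O(|h|),
$$
(S) holds with $\omega(z)=Kz^{1/2}$, although $\psi_t$ is discontinuous. So
\eqref{lin} holds for every non-random design, and for adaptive designs with
$(\log\Lambda_t)^3=o(\la_t)$.

\pf{4.3. Conditionally additive exponential families.} Let $m=1$, and let $X_t$
be a Markov chain whose transition density has a conditional exponential form
with cumulant function $b(\theta)h(X_{t-1})$. Denote its score by $l_t$ and put
$H_t=\sum_{s\le t}h(X_{s-1})$. The likelihood recursion is \eqref{rec} with
$\Gm_t=H_t$ and $\psi_t(v)=l_t(v)/b''(v)$. If $b''$ is positive and locally
H\"older of order $\alpha$, then (S) holds with $\gm_t=h(X_{t-1})$. Condition
(R) follows from the strong law for martingales, which gives
$M_t=o(H_t^{1/2+\ve})$ for every $\ve>0$. Hence \eqref{lin} holds if
$H_t=O(H_{t-1})$. Proposition 4.3 of Sharia (2007) gives the expansion in
probability and assumes $H_t/H_{t-1}\to1$.

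\section{Concluding remarks}

For a consistent recursive estimator, asymptotic linearity can be decided from
the smoothness of the estimating functions and the size of the linear statistic.
The main step is the comparison \eqref{cmp}, which needs no preliminary rate of
convergence. Ill conditioning alone imposes only the square Dini condition in
(N). A relation between $\la_t$ and $\Lambda_t$ becomes necessary when the
information reacts to past noise. We have not addressed convergence from an
arbitrary starting point, which depends on the global behaviour of $\psi_t$.

\bigskip
\begin{center}{\large\bf APPENDIX A}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

Part (a) of the first lemma is Klein's trace inequality, summed over time. For
power functions, compare Carpentier et al (2020).

\begin{lem}\label{det}
{\bf (a)} If $f\ge0$ is non-increasing, then
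$\sum_s\tr(\gm_sf(I_s))\le m\int_{\la_0}^\infty f(x)\,dx$.

\noindent{\bf (b)} If $\|u_s\|\le\ve$ and $u_s^TI_su_s\le W$ for all $s$ in a
set ${\cal S}$, then $\sum_{s\in{\cal S}}\Phi_s(u_s)\le m^5WJ(\ve)$.

\noindent{\bf (c)} $\sum_sn_s\varphi(\kappa_s)\le m^5J(\la_0^{-1/2})$.

\noindent{\bf (d)}
$\|I_t^{-1/2}\sum_{s\le t}\gm_s^{1/2}v_{st}\|^2\le\sum_{s\le t}\|v_{st}\|^2$.
The left side tends to zero if $\la_t\to\infty$ and $\|v_{st}\|\le a_s$ with
$\sum a_s^2<\infty$.
\end{lem}

\pf{Proof.} Let $(a_i,w_i)$ and $(a_j',w_j')$ be the eigenvalues and orthonormal
eigenvectors of $I_s$ and $I_{s-1}$, and let $F(x)=\int_{\la_0}^xf$. Since $f$
is non-increasing,
\begin{multline*}
\tr F(I_s)-\tr F(I_{s-1})-\tr(\gm_sf(I_s))\\
=\sum_{i,j}(w_i^Tw_j')^2\big[F(a_i)-F(a_j')-f(a_i)(a_i-a_j')\big]\ge0.
\end{multline*}
Summing over $s$ gives (a).

Since $|w_i|_s\le1$, for any $z_i\ge0$ we have
$$
n_s\varphi\Big(\sum_i|w_i|_sz_i\Big)\le m^4n_s\max_i\varphi(|w_i|_sz_i)
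\le m^4\sum_iw_i^T\gm_sw_i\,\varphi(z_i).
$$
In (b), take $z_i=|w_i^Tu_s|\le\min(\ve,\sqrt{W/a_i})$. Then
$\Phi_s(u_s)\le m^4\tr(\gm_sf(I_s))$ with
$f(x)=\varphi(\min(\ve,\sqrt{W/x}))$. As $\int_0^\infty f=WJ(\ve)$, (b) follows
from (a). The same argument with $W=1$ and $\ve=\la_0^{-1/2}$ gives (c), because
$\kappa_s\le\sum_i|w_i|_sa_i^{-1/2}$.

If $u^TI_tu\le1$, then
$(\sum_su^T\gm_s^{1/2}v_{st})^2\le\sum_s\|v_{st}\|^2$ by the Cauchy--Schwarz
inequality. This is the inequality in (d). For the last assertion, apply it to
the terms with $s>N$, and note that each of the first $N$ terms tends to
zero.\eop

\begin{lem}\label{mart}
With $Y_t$ and $\ca_t$ as in the proof of Theorem \ref{main},
$$P\{\sup_tY_t/(1+\ca_t)^2>x\}\le1/x,$$
and $Y_t\to0$ on $\{\ca_\infty<\infty\}$.
\end{lem}

\pf{Proof.} Let $Y_t^k$ be defined as $Y_t$, with the sum restricted to $s>k$.
Then $E\{Y_t^k\mid\cf_{t-1}\}\le Y_{t-1}^k+\ca_t-\ca_{t-1}$, and $\ca_t$ is
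predictable. So, for $b>0$,
$$
\frac{Y_t^k}{(b+\ca_t-\ca_k)^2}+\frac1{b+\ca_t-\ca_k},\qquad t\ge k,
$$
is a non-negative supermartingale starting from $1/b$. The maximal inequality
with $k=0$ and $b=1$ gives the first assertion. It also gives
$$P\{\sup_tY_t^k>x,\ \ca_\infty-\ca_k\le b\}\le4b/x.$$
Since $\la_t\to\infty$, $\limsup Y_t=\limsup Y_t^k$. Let $k\to\infty$ and then
$b\to0$.\eop

Below we put $\pi_s=\tr(\gm_sI_s^{-5/4})$. By Lemma \ref{det}(a),
\begin{equation}\label{pi}
\sum_s\la_s^{1/8}\pi_s\le\sum_s\tr(\gm_sI_s^{-9/8})<\infty.
\end{equation}
We also need the identity, for $i<j$,
\begin{equation}\label{id}
I_i^{-1}-I_j^{-1}=(I_i^{-1}-I_j^{-1})I_i(I_i^{-1}-I_j^{-1})
+I_j^{-1}(I_j-I_i)I_j^{-1}.
\end{equation}
It expresses the orthogonality of the increments of least squares estimates,
which underlies the work of Lai et al (1979).

\begin{lem}\label{star}
Assume (S), (I), and either (N) or (R). Then $\Dl_t^*\to0$, $N_t^*\to0$ and
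$\sum_s(V_{s-1}^*)^{1/4}\pi_s<\infty$. Moreover, $D_\infty^*<\infty$ under (N),
and $D_t^*=O(\log\la_t)$ under (R).
\end{lem}

\pf{Proof.} Assume (N) and put $p=2+2\alpha$. For non-random $a$, the difference
$a^T(\Dl_j^*-\Dl_i^*)$ equals $\sum_sw_s^T\xi_s$ with non-random $w_s$. By
\eqref{id}, $\sum\|w_s\|^2\le a^T(I_i^{-1}-I_j^{-1})a$. The inequalities of
Burkholder and Minkowski give
$$
E|a^T(\Dl_j^*-\Dl_i^*)|^p\le C\big(a^T(I_i^{-1}-I_j^{-1})a\big)^{p/2}.
$$
In the same way $E|a^T\Dl_i^*|^p\le C(a^TI_i^{-1}a)^{p/2}$.

We use the following result of M\'oricz (1976, Theorem 1). If $G_j$ is
non-decreasing, $r>1$, and $E|S_j-S_i|^p\le(G_j-G_i)^r$ for all $i<j$, then
$E\max_{i\le k\le j}|S_k-S_i|^p\le C_{p,r}(G_j-G_i)^r$. With $r=p/2$ it yields
\begin{equation}\label{max}
E\sup_{j\ge i}|a^T\Dl_j^*|^p\le C(a^TI_i^{-1}a)^{p/2}.
\end{equation}
Hence $\Dl_t^*\to0$. Also $EV_t^*$ is bounded, so
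$\sum(V^*_{s-1})^{1/4}\pi_s<\infty$ by \eqref{pi}.

Put $Z_s=\sup_{j\ge s-1}|\Dl_j^*|_s$. Applying \eqref{max} to the rows of
$(\gm_s/n_s)^{1/2}$ and using (I), we get $EZ_s^p\le C\kappa_s^p$. Since
$\varphi(Z_s)\le\varphi(\kappa_s)(1+Z_s^p/\kappa_s^p)$, Lemma \ref{det}(c) gives
\begin{equation}\label{Z}
E\sum_sn_s\varphi(Z_s)\le CJ(\la_0^{-1/2})<\infty.
\end{equation}
So $D_\infty^*<\infty$, and $N_t^*\to0$ by dominated convergence for series.

Assume (R). Then $\|\Dl_t^*\|^2\le V_t^*/\la_t\to0$ and
$N_t^*\lesssim(V_t^*)^{1+\alpha}\la_t^{-\alpha}\to0$. The series converges by
\eqref{pi}. Apply Lemma \ref{det}(b) to $u_s=\Dl^*_{s-1}$ on the set
$\{s:2^k\le\la_s<2^{k+1}\}$, with $W=C2^{k\beta}$ and $\ve^2=2^{-k}W$. This set
contributes $O(W^{1+\alpha}2^{-k\alpha})=O(1)$ to $D^*$. Hence
$D_t^*=O(\log\la_t)$. Note that this bound and $\Dl_t^*\to0$ use only
$V_t^*=O(\la_t^\beta)$.\eop

\begin{lem}\label{g2}
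Under the assumptions of Theorem \ref{main} with (G2), \eqref{rep} and
\eqref{e2} hold on $\{\hth_t\to\theta\}$.
\end{lem}

\pf{Proof.} If $v$ and $v+w$ lie in the ball of (G2), then
\begin{equation}\label{tay}
f_s(v+w)-f_s(v)-g_s(v)w=\gm_s^{1/2}\tau,\qquad\|\tau\|\le Kn_s^{1/2}|w|_s^2.
\end{equation}
Note that $z^4\lesssim\varphi(z)$ on bounded intervals. Put
$F_t(v)=\Gm_0(v-\theta)+\sum_{s\le t}f_s(v)$ and $d_j=\hth_j-\hth_{j-1}$. For
$j>T$, \eqref{rec}, (S) and \eqref{tay} give
\begin{align*}
F_j(\hth_j)-F_{j-1}(\hth_{j-1})
&=f_j(\hth_{j-1})+\psi_j(\hth_{j-1})+\sum_{s\le j}\gm_s^{1/2}\tau_{sj}\\
&=\gm_j^{1/2}(\xi_j+\eta_j+\rho_j)+\sum_{s\le j}\gm_s^{1/2}\tau_{sj},
\end{align*}
where $\|\tau_{sj}\|\le Kn_s^{1/2}|d_j|_s^2$ and
$\|\rho_j\|^2\lesssim\Phi_j(\Dl_{j-1})$. Similarly,
$$
F_t(\theta_t^*)=M_t+(\Gm_0-I_0)\Dl_t^*+\sum_{s\le t}\gm_s^{1/2}\tau_{st}',
\qquad\sum_{s\le t}\|\tau'_{st}\|^2\lesssim N_t^*.
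$$
Summing over $j$ and subtracting, we obtain \eqref{rep} with
$$
H_t=\int_0^1\Gm_t(\theta_t^*+x\dl_t)\,dx,\qquad
R_t=\sum_{s\le t}\gm_s^{1/2}
\Big(\sum_{j=s\vee(T+1)}^t\tau_{sj}-\tau_{st}'\Big).
$$
If $T$ is large enough, both $H_j$ and $G_j:=\Gm_j(\hth_{j-1})$ are at least
$I_j/2$ for $j>T$.

It remains to bound $\sum_j|d_j|_s^2$. Let $\zeta_j$ be the expression in
brackets in (S) at $u=\Dl_{j-1}$, and put $\zeta_j=0$ if $\|\Dl_{j-1}\|>u_0$.
Its conditional fourth moments are bounded. Put
$w_j=I_j^{-1}\gm_j^{1/2}\zeta_j$. For $j>T$ we have
$d_j-w_j=G_j^{-1}(I_j-G_j)w_j$, so by Lemma \ref{det}(d),
$$
\|I_j^{1/2}(d_j-w_j)\|^2\lesssim\|w_j\|^2+w_j^TB_jw_j,\qquad
B_j=\sum_{s\le j}|\Dl_{j-1}|_s^2\,\gm_s.
$$
On a unit eigenvector of $I_j$ with eigenvalue $a$, the form $B_j$ is at most
$\min(u_0^2a,KV_{j-1})\lesssim V_{j-1}^{1/4}a^{3/4}$. A non-negative definite
matrix is at most $m$ times its diagonal part. Hence
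$B_j\lesssim V_{j-1}^{1/4}I_j^{3/4}$, and for $s\le j$,
$$
|d_j-w_j|_s^2\le\kappa_s^2\|I_j^{1/2}(d_j-w_j)\|^2
\lesssim\kappa_s^2(1+V_{j-1}^{1/4})\pi_j\|\zeta_j\|^2.
$$
Also $|w_j|_s^2\le b_{sj}\|\zeta_j\|^2$, where
$b_{sj}=\tr(\gm_sI_j^{-1}\gm_jI_j^{-1})/n_s$. By \eqref{id} and (I),
$\sum_{j\ge s}b_{sj}\le K\kappa_s^2$. Thus
$\sum_{j\le t}\|\tau_{sj}\|\lesssim a_s(1+Q_t)$, where
$$
a_s=n_s^{1/2}\Big(\kappa_s^2+\sum_{j\ge s}b_{sj}\|\zeta_j\|^2\Big),\qquad
Q_t=\sum_{j\le t}(1+V_{j-1}^{1/4})\pi_j\|\zeta_j\|^2.
$$
By the Cauchy--Schwarz inequality,
$$
\sum_sa_s^2\lesssim\sum_sn_s\kappa_s^4
+\sum_j\|\zeta_j\|^4\sum_{s\le j}n_s\kappa_s^2b_{sj}.
$$
A non-negative adapted series converges wherever the series of its conditional
means does. For the last series, the conditional means have sum
$\lesssim\sum n_s\kappa_s^4$, which is finite by Lemma \ref{det}(c). So
$\sum a_s^2<\infty$. Lemma \ref{det}(d) and $N_t^*\to0$ now give
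$e_t=o(1+Q_t)$.

We have $V_{j-1}^{1/4}\lesssim(V_{j-1}^*)^{1/4}+\overline W_t^{1/4}$ for
$j\le t$. So the same convergence criterion, with \eqref{pi} and Lemma
\ref{star}, gives $Q_t\lesssim1+\overline W_t^{1/4}$. If $V_t=O(\la_t^{1/2})$,
it gives $Q_\infty<\infty$ by \eqref{pi}.\eop

\pf{Proof of Proposition \ref{growth}.} (a) We use Lemma 1 of Lai and Wei
(1982). It states that if the vectors $z_s$ are predictable, and the scalar
martingale differences $\epsilon_s$ have bounded conditional moments of an order
$p>2$, then
$$
\Big\|\Big(I_0+\sum_{s\le t}z_sz_s^T\Big)^{-1/2}\sum_{s\le t}z_s\epsilon_s\Big\|^2
=O\Big(\log\Big(2+\sum_{s\le t}\|z_s\|^2\Big)\Big).
$$
(The term $I_0$ corresponds to $m$ initial observations with zero errors.) Take
for $z_s$ the $i$-th column of $\gm_s^{1/2}$ and for $\epsilon_s$ the $i$-th
component of $\xi_s$. Since $z_sz_s^T\le\gm_s$, summing over $i$ gives the
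result.

(b) Group the times according to $2^k\le\det B_t<2^{k+1}$, and let $t_k$ be the
last time in a non-empty group. Within the group $B_t\le B_{t_k}\le2B_t$. Let
$u$ be a column of $B_{t_k}^{-1/2}$. For real $x$, the process
$\exp(xu^TM_t-Kx^2u^TI_tu)$ is a supermartingale. Hence, for $c>0$,
$$
P\Big\{\max_{t\le t_k}(u^TM_t)^2\ge8Kc\log k,\ I_{t_k}\le cB_{t_k}\Big\}
\le2k^{-2}.
$$
Apply the Borel--Cantelli lemma for each integer $c$. We get $V_t^*=O(\log k)$
in group $k$, and there $k=O(\log\Lambda_t)$.\eop

\pf{Proof of Proposition \ref{local}.} Take $I_0=k{\bf1}$ with $k\ge1$. Then (I)
holds with the same $K$. By \eqref{max}, \eqref{Z} and Lemma \ref{mart}, there
is a non-random $C$, independent of $k$ and of the procedure, such that with
probability at least $1-\epsilon$,
$$
k\|\Dl_t^*\|^2+D_t^*+N_t^*+Y_t/(1+\ca_t)^2\le C\quad\mbox{for all }t.
$$
We work on this event. Let $\ve\le u_0$ satisfy $\omega(\ve)\le1/2$, and let
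$k\ge4C/\ve^2$, so that $\|\Dl^*_t\|\le\ve/2$.

Suppose that $\|\dl_s\|\le\ve/2$ for all $s<t$. Then $\|\Dl_s\|\le\ve$ for
$s<t$, and Steps 1 and 2 apply up to time $t$ with $T=0$, $c_t=k\Dl_0$ and
$C(\ve)=0$. Inequalities \eqref{b1} and \eqref{b2} become
$$
\overline W_t\le C'(1+kr^2+D_t),\qquad D_t\le16C+16m^5KJ(\ve)\overline W_t,
$$
where $C'$ is non-random and independent of $k$, $r$ and $\ve$. Fix $\ve$ so
small that they imply $\overline W_t\le C''(1+kr^2)$. Then
$\|\dl_t\|^2\le C''(1/k+r^2)\le\ve^2/4$ if $k_0$ is large and $r\le\ve/2$ is
small. By induction $W_t$ is bounded. Hence $\dl_t\to0$ and
$\hth_t\to\theta$.\eop

\pf{Proof of Theorem \ref{sharp}.} Take
$$
\mu(z)=z-\chi(z),\qquad\chi(z)=c_0\int_0^{|z|}\omega(y\wedge1)\,dy.
$$
Since $\theta=0$, we have $y_t=\epsilon_t$. The designs below do not depend on
$c_0$ and satisfy $1\le\|x_t\|\le C$ with $C$ non-random. Choose $c_0>0$ with
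$c_0C\le1$ and $8c_0^2\omega^2(1)(1+C^2)\le1$. Then (S) holds for all $u$, with
$\gm_t=x_tx_t^T$ and $\eta_t=0$. Also $\chi(z)\ge c_0|z|\omega(|z|)/2$ for
$|z|\le1$.

Put $\chi_t=\chi(x_t^T\Dl_{t-1})\ge0$ and $z_t=x_t^T\dl_{t-1}$. The recursion
gives
\begin{equation}\label{sum}
I_t\dl_t=\sum_{s\le t}x_s\chi_s,\qquad
W_t-W_{t-1}=\chi_t^2-\frac{(\chi_t-z_t)^2}{1+x_t^TI_{t-1}^{-1}x_t}.
\end{equation}
The Lipschitz constant of $\chi$ is $c_0\omega(1)\le1/2$, so
$$\chi_t\le2\chi(x_t^T\Dl^*_{t-1})+2c_0\omega(1)|\chi_t-z_t|.$$
Substituting this in \eqref{sum}, we find
\begin{equation}\label{glob}
W_t\le8D_t^*.
\end{equation}
We shall twice use the following consequence of Markov's inequality. If finitely
many events, each of probability at least $3/4$, carry non-random non-negative
weights, then with probability at least $1/2$ those which occur carry at least
half of the total weight. Below, $c$ denotes positive non-random constants.

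\medskip
{\bf (a)} Put $w_s=s^{-1/2}\omega(s^{-1/2})$ and $B_t=\sum_{s\le t}w_s^2$. Then
$B_t\to\infty$ and $B_t=O(\log t)$. Take $x_s=(1,w_sB_s)^T$. The entries of
$I_t$ satisfy
$$I_t^{11}=t+1,\qquad I_t^{22}\asymp B_t^3,\qquad I_t^{12}=O(t^{1/2}B_t).$$
So $I_t\asymp\diag(t,B_t^3)$ and $x_s^TI_{s-1}^{-1}x_s\asymp1/s$. The vector
$\Dl_t^*$ is centred Gaussian with covariance $I_t^{-1}-I_t^{-2}$. Hence
$x_s^T\Dl_{s-1}^*$ has variance of order $1/s$ for large $s$, and
$E\Phi_s(\Dl^*_{s-1})\lesssim w_s^2$. As $\sum w_s^2/B_s^2<\infty$, Kronecker's
lemma gives $D_t^*=o(B_t^2)$. So $\dl_t\to0$ by \eqref{glob}. Inequality
\eqref{max} does not use the integral condition, so $\Dl_t^*\to0$. Thus
$\hth_t\to\theta$.

Suppose that $W_t\to0$ in probability. Then $z_s=o_P(s^{-1/2})$, and so
$P\{\chi_s\ge cw_s\}\ge3/4$ for large $s$. By \eqref{sum}, for large $t$ the
second component of $I_t\dl_t$ is at least $cB_t^2$ with probability at least
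$1/2$. This component is at most $(I_t^{22}W_t)^{1/2}$. So $W_t\ge cB_t$ with
probability at least $1/2$, a contradiction.

\medskip
{\bf (b), (c)} We use {\it ordinary} steps $x=(1,a)^T$, numbered
$j=1,2,\dots$, and {\it probing} steps $x=(0,1)^T$. The sum $S_j$ of the
responses at the first $j$ ordinary steps is a standard Gaussian random walk.
Stage $k\ge1$ consists of the ordinary steps $j_{k-1}<j\le j_k$ and one block of
$\ell_k=\lceil2^{k/\beta}\rceil$ consecutive probing steps. For $j\le j_0$ we
take $a=0$. Dropping the time index, put
$$
\bar a=I^{12}/I^{11},\qquad\sigma=I^{22}-\bar aI^{12},\qquad
U=M^{(2)}-\bar aM^{(1)}.
$$
The second component of $\Dl^*$ is $U/\sigma$. Each design will have two
properties.
\begin{description}
\item[(P1)] Throughout stage $k$, $\la_t\asymp\sigma_t\asymp\ell_k$ with
non-random constants, and $V_t^*=O(2^k)$.
\item[(P2)] For large $k$, with probability at least $1/3$,
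$|U|\ge c(2^k\ell_k)^{1/2}$ before every step of the $k$-th probing block.
\end{description}
By (P1), $V_t^*=O(\la_t^\beta)$. The proof of Lemma \ref{star} and \eqref{glob}
then give $\Dl_t^*\to0$, and $\|\dl_t\|^2=O(k/\ell_k)$ in stage $k$. So
$\hth_t\to\theta$. Since $k=o(2^k)$, (P2) implies that, with probability at
least $1/4$ for large $k$, $|x_s^T\Dl_{s-1}|\ge c(2^k/\ell_k)^{1/2}$ throughout
the block. On this event
\begin{equation}\label{blk}
\sum_{s\in\,\mathrm{block}}\chi_s\ge c\,\ell_k(2^k/\ell_k)^{(1+\alpha)/2}
\ge c\,\ell_k^{1/2}.
\end{equation}

{\it The design for (b).} The feedback rule is modelled on the example of
inconsistency of least squares in Lai and Wei (1982). Let
$j_k=\lceil\exp2^k\rceil$, and put the probing block at the end of the stage. At
ordinary step $j$ of stage $k$ take
$$
a=\bar a-h_j\operatorname{sign}S_{j-1},\qquad h_j^2=\frac{\ell_k}{2^kj}
\qquad(\operatorname{sign}0=1).
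$$
If $y$ is the response, this step changes $\bar a$, $\sigma$ and $U$ by
$$
\frac{a-\bar a}{j+1},\qquad\frac{jh_j^2}{j+1},\qquad
\frac{j(a-\bar a)y+h_j|S_{j-1}|}{j+1}
$$
respectively. A probing step changes them by $0$, $1$ and $y$.

Since $\sum h_j/j<\infty$ and $h_j\to0$, both $\bar a$ and the regressors are
bounded. So $\Lambda_t\asymp t$ and
$\la_t\asymp\sigma_t\asymp\ell_k\asymp(\log t)^{1/\beta}$. Now (P1) follows from
Proposition \ref{growth}(a). The martingale part of $U$ has variance at most
$\sigma$, so its maximum up to the end of stage $k$ is $O_P(\ell_k^{1/2})$. The
other part is increasing. With probability at least $1/2$, its increase during
stage $k$ is at least $c\sum h_jj^{-1/2}\ge c(2^k\ell_k)^{1/2}$. This proves
(P2).

Let the block consist of the times $t'<s\le t''$, which are non-random. The
lower diagonal entry of $I_t^{-1}$ is $1/\sigma_t$. So \eqref{sum} and
\eqref{blk} give
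$$
W_{t'}^{1/2}+W_{t''}^{1/2}\ge\sigma_{t''}^{-1/2}\sum_{t'<s\le t''}\chi_s\ge c
$$
with probability at least $1/4$. Hence $W_t$ does not tend to zero in
probability.

\medskip
{\it The design for (c).} Let $j_k=\lceil\exp\exp2^k\rceil$. Let $\tau_k$ be the
first $j\ge j_{k-1}$ with $|S_j|\ge\frac12(2^kj)^{1/2}$, or
$\lfloor j_k^{1/2}\rfloor$ if that comes earlier. Take
$a=(\ell_k/\tau_k)^{1/2}$ for $\tau_k<j\le2\tau_k$, and $a=0$ at the other
ordinary steps. Put the probing block just after step $2\tau_k$.

The regressors are bounded, and $I^{22}\asymp\ell_k$ in stage $k$. For large
$k$, at most two thirds of the ordinary steps made so far have $a\ne0$. So
$(I^{12})^2\le\frac23I^{11}I^{22}$ by the Cauchy--Schwarz inequality, and
$I_t\asymp\diag(t,(\log\log t)^{1/\beta})$. Now (P1) follows from Proposition
\ref{growth}(b).

The interval $[j_{k-1},j_k^{1/2}]$ contains at least $c\exp2^k$ powers of $4$.
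The standardized increments of $S$ between consecutive powers are independent
standard normal variables. If the level in the definition of $\tau_k$ is not
reached, all of them are smaller than $(3\cdot2^k/4)^{1/2}$ in absolute value.
For large $k$, each exceeds this value with probability at least
$\exp(-2^{k-1})$. So the level is reached with probability tending to one.

When it is reached, we have during the probing block
$$
\bar a\ge\tfrac13(\ell_k/\tau_k)^{1/2},\qquad
|M^{(1)}|=|S_{2\tau_k}|\ge\tau_k^{1/2}\big(2^{k/2-1}-O_P(1)\big).
$$
The maximum of $|M^{(2)}|$ up to the end of the stage is $O_P(\ell_k^{1/2})$.
This proves (P2).

All regressors have non-negative components. So, at the non-random time $t$ at
which stage $k$ ends, \eqref{sum} and \eqref{blk} show that the second component
of $I_t\dl_t$ is at least $c\ell_k^{1/2}$ with probability at least $1/4$. As
$I_t^{22}\asymp\ell_k$, we have $W_t\ge c$ on this event.\eop

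\bigskip
\begin{center}{\Large\bf REFERENCES}\end{center}
\begin{description}
\item Bercu, B., Godichon, A. and Portier, B. (2020). An efficient stochastic
Newton algorithm for parameter estimation in logistic regressions. {\it SIAM J.
Control Optim.} {\bf 58}, 348--367.
\item Carpentier, A., Vernade, C. and Abbasi-Yadkori, Y. (2020). The elliptical
potential lemma revisited. arXiv:2010.10182.
\item Fabian, V. (1978). On asymptotically efficient recursive estimation.
{\it Ann. Statist.} {\bf 6}, 854--867.
\item Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality
of the maximum likelihood estimator in generalized linear models. {\it Ann.
Statist.} {\bf 13}, 342--368.
\item Lai, T.L., Robbins, H. and Wei, C.Z. (1979). Strong consistency of least
squares estimates in multiple regression II. {\it J. Multivariate Anal.}
{\bf 9}, 343--361.
\item Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic
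regression models with applications to identification and control of dynamic
systems. {\it Ann. Statist.} {\bf 10}, 154--166.
\item Lee, J., Choi, J., Kim, D. and Chae, M. (2026). Bayesian online learning
in the one-pass regime: Frequentist validity and uncertainty quantification.
arXiv:2604.27442.
\item Li, X., Shao, M., Zhang, J.-F. and Zhao, Y. (2026). Asymptotically
efficient projection-free recursive identification with binary-valued
observations. arXiv:2612.22214.
\item M\'oricz, F. (1976). Moment inequalities and the strong laws of large
numbers. {\it Z. Wahrsch. Verw. Gebiete} {\bf 35}, 299--314.
\item Sharia, T. (2007). Recursive parameter estimation: Asymptotic expansion.
arXiv:0705.1783.
\item Sharia, T. and Zhong, L. (2017). Asymptotic behaviour of truncated
stochastic approximation procedures. {\it Math. Methods Statist.} {\bf 26},
37--54.
\item Wei, C.Z. (1985). Asymptotic properties of least-squares estimates in
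stochastic regression models. {\it Ann. Statist.} {\bf 13}, 1498--1508.
\item Zhang, L. and Guo, L. (2023). Asymptotically efficient adaptive
identification under saturated output observation. arXiv:2309.09454.
\end{description}
\end{document}
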